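# When Does Contextual Linear Optimization Need Nuisance Models? A Minimax Classification of Partial Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline methods for contextual linear optimization (CLO) with partial feedback rely on two nuisance models, one for the costs and one for the logging policy. Their regret bounds contain the product of the two estimation errors. We determine when this dependence is necessary. For every decision polytope, every finite linear feedback structure and every margin exponent, we find the minimax best-in-class regret up to constant factors. The formula holds jointly in the sample size, the size of the policy class, its misspecification, and both nuisance errors. Exactly five rates occur, and a geometric test selects among them. For shortest paths, the product term is unavoidable when the two errors are comparable. For the feedback structures that we call *separating*, both models can be discarded. An algorithm that compares policies in pairs then attains the full-feedback fast rate for well-specified policy classes, under any unknown logging policy with overlap. It even tolerates hidden confounders that leave the optimal decision unchanged. No algorithm can do this for any other feedback structure. When decisions are sets of a fixed size and costs are observed in pairs, the separating problems are exactly the matroids.

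## 1. Introduction

Many operational decisions require solving a linear program before its cost vector is known. A navigation service picks a route before travel times are realized, and a news site picks a slate of articles before seeing any clicks. Contextual linear optimization (CLO) uses observed features to make such decisions. End-to-end methods search a class of policies for one with low cost. They are attractive because a simple class may contain a good policy even when no simple model describes the costs.

Historical records usually reveal only part of each cost vector. Hu, Kallus, Mao and Wu (2024) extended the end-to-end method of induced empirical risk minimization (IERM) to this setting. Their method estimates two *nuisance functions*, which describe the conditional mean cost and the logging policy. Their regret bound has a misspecification term, a fast statistical term, and the product of the two nuisance errors. They identify sensitivity to the nuisance models as a difficulty that partial feedback adds to the problem.

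This leaves open whether the difficulty belongs to the method or to the problem. The question matters because end-to-end learning is most useful when the cost model is not trusted, and logs often come from people or legacy systems whose behavior is equally hard to model.

Experience from causal inference suggests that at least one of the two models must be accurate. With two parallel roads this is true. Each trip reveals one road, and unmodeled selection can make the slower road look faster. A slate is different. If article $a$ belongs to the best slate for a given reader and article $b$ does not, then $a$ is better than $b$ for that reader. The logging policy decides how often the two are shown together, but it cannot change the sign of their comparison. We find the exact extent of this phenomenon, and the cost of nuisance error wherever it fails.

- **A Complete Minimax Classification.** Theorem 1 gives matching upper and lower bounds for every polytope and every finite linear feedback structure. The nuisance term takes one of five forms.

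- **Learning without Nuisance Models.** We introduce an algorithm that finds an equilibrium of a comparison game between policies. Under separating feedback, its regret bound has no nuisance term, and ignorability can be relaxed. Separation is necessary for both conclusions (Corollary 1).

- **A Characterization of Matroids.** Pairwise observations are separating exactly for matroids (Proposition 1). For slates and spanning trees, the constants are polynomial although there are exponentially many decisions (Theorem 2). On slates, IERM with a fixed score cannot have the same robustness (Proposition 2).

**Paper Organization.** Section 2 discusses earlier work, and Section 3 states the problem. Section 4 defines the five classes and the algorithm. Section 5 states and proves the main theorem. Section 6 treats matroids, and Section 7 concludes. The remaining proofs are in the Electronic Companion.

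## 2. Related Literature

**Contextual Linear Optimization.** Elmachtoub and Grigas (2022) proposed training cost predictions by the decisions they induce. Hu, Kallus and Mao (2022) proved fast rates for full feedback under a margin condition. Hu et al. (2024) is the closest work to ours. We adopt its setting, its margin condition and its self-bounding argument for misspecified classes. That paper proves no lower bounds. Benslimane et al. (2026) study an online version with general linear feedback and prove stationarity guarantees.

**Policy Learning with Estimated Nuisances.** Doubly robust policy learning is developed by Chernozhukov et al. (2019) and Athey and Wager (2021). The lower bounds of Kitagawa and Tetenov (2018) and Athey and Wager (2021) concern sampling error. Our sampling term has the form found by Lecué (2007) for aggregation of classifiers.

For nuisance error, we use the structure-agnostic formulation of Balakrishnan et al. (2023). In that formulation, Jin and Syrgkanis (2024) proved that the product rate is optimal for estimating an average treatment effect. Our lower bounds use the device of hiding variation at a fine scale, as in Robins and Ritov (1997) and Robins et al. (2009). We find that, for learning decisions, the optimality of the product depends on the polytope.

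**Comparisons and Observability.** Within-unit comparisons are a classical way to remove nuisance effects (Manski 1987), and Kallus (2021) exploits the invariance of optimal policies to reweighting of contexts. Lee et al. (2026) show that regression on reward differences removes an action-independent nuisance when the rest of the reward lies in a known class. We assume no model of the costs. Swaminathan et al. (2017) evaluate slate policies with a known logging policy, and Kveton et al. (2014) use matroid exchanges in online learning.

Our classification is inspired by that of partial monitoring games (Bartók et al. 2014, Kirschner et al. 2020), which measures the cost of online exploration. Our "local" and "spanning" conditions resemble the observability conditions there. Our algorithm uses the von Neumann winner of Dudík et al. (2015).

## 3. Contextual Linear Optimization with Imperfect Nuisances

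### 3.1. Background: CLO with Linear Feedback

Let $\mathcal Z\subset\mathbb R^d$ be a polytope with vertex set $\mathcal Z^\angle$, where $|\mathcal Z^\angle|\ge2$. Let $X$ be a context and $Y$ a cost vector with $\|Y\|\le1$, and write $f^*(x)=\mathbb E[Y\mid X=x]$. A policy $\pi$ maps contexts to vertices. Define
$$r(v,f)=f^\top v-\min_{z\in\mathcal Z}f^\top z,\qquad V(\pi)=\mathbb E[f^*(X)^\top\pi(X)],\qquad \mathrm{Reg}(\pi)=\mathbb E\,r(\pi(X),f^*(X)).$$
We are given a finite policy class $\Pi$, with best member $\tilde\pi^*$. For example, $\Pi$ may consist of plug-in policies $\pi_f(x)\in\arg\min_z f(x)^\top z$. Remark 1 covers infinite classes.

The feedback is described by subspaces $S_1,\dots,S_k\subseteq\mathbb R^d$, called *windows*. Let $P_u$ be the orthogonal projection onto $S_u$. We observe $n$ independent copies of $O=(X,U,P_UY)$, where $U\in[k]$ indexes the logged decision $z_U$. Under bandit feedback, $S_u$ is the line through $z_u$. Under semi-bandit feedback, it is spanned by the coordinates that $z_u$ selects. Under full feedback, it is $\mathbb R^d$.

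**Assumption 1.** The following hold almost surely.

1. (Ignorability) $\mathbb E[P_UY\mid X,U]=P_Uf^*(X)$.
2. (Overlap) $e^*_u(X):=\mathbb P(U=u\mid X)\ge\lambda>0$ for every $u$.

Let $\Delta(f)$ be the difference between the two smallest values of $f^\top v$ over the vertices, counted with multiplicity.

**Assumption 2 (Margin).** For constants $\alpha\in[0,\infty)$ and $\gamma>0$, we have $\mathbb P(\Delta(f^*(X))\le t)\le(\gamma t)^\alpha$ for all $t>0$.

For $\alpha>0$, this is the margin condition of Hu et al. (2024) together with uniqueness of the optimal decision. For $\alpha=0$, it is vacuous.

### 3.2. Our Main Problem: The Cost of Nuisance Error

The learner also receives fixed estimates $\hat f$ and $\hat e$, trained for example on a separate fold. Here $\|\hat f(x)\|\le1$, and $\hat e(x)$ is a probability vector with entries at least $\lambda$. For $\varepsilon,\chi_f,\chi_e\in[0,1]$, let $\mathcal P$ be the set of distributions that satisfy Assumptions 1 and 2 and
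$$\mathrm{Reg}(\tilde\pi^*)\le\varepsilon,\qquad \mathbb E\|\hat f(X)-f^*(X)\|^2\le\chi_f^2,\qquad \mathbb E\|\hat e(X)-e^*(X)\|^2\le\chi_e^2 .$$
Taking $\hat f=0$, $\hat e$ uniform and $\chi_f=\chi_e=1$ represents having no nuisance models. We study
$$\mathfrak M=\sup_{|\Pi|\le N,\ \hat f,\ \hat e}\ \inf_{\hat\pi}\ \sup_{\mathcal P}\ \big\{\mathbb E\,V(\hat\pi)-V(\tilde\pi^*)\big\}.$$
The outer supremum also ranges over context spaces. The learner may randomize, may use all the parameters, and may return a policy outside $\Pi$.

## 4. Learning by Pairwise Comparison

### 4.1. Five Classes of Feedback

Let $K_v=\{f:r(v,f)=0\}$. Its interior $K_v^\circ$ consists of the cost vectors for which $v$ is the unique optimum. An *edge direction* is the difference of two adjacent vertices.

**Definition 1.** The feedback is

1. *complete* if every edge direction lies in every window;
2. *separating* if, for any two vertices $v\ne v'$, some $u$ satisfies $P_uK_v^\circ\cap P_uK_{v'}^\circ=\emptyset$;
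3. *local* if every edge direction lies in some window;
4. *spanning* if every edge direction lies in $S_1+\dots+S_k$.

The *class* of the feedback is the first of these properties that holds. If none holds, the class is *deficient*.

Separation says that some window never looks the same under a cost vector favoring $v$ as under one favoring $v'$. Each property can be checked by finitely many linear programs.

**Lemma 1.** *Each property in Definition 1 implies the next.*

All five classes occur. Full feedback is complete, and logging only one of two parallel roads is deficient. The following examples give the other three.

*Slates.* Select $\ell$ of $d$ items, where $2\le\ell<d$. Semi-bandit feedback is separating if every pair of items appears in some logged slate (Section 6). It is not complete.

*Shortest paths.* Consider paths in an acyclic network. The difference of two paths involves two arcs that leave the same node, and no single path contains both. Thus neither bandit nor semi-bandit feedback is local. Both are spanning under the coverage assumption of Hu et al. (2024).

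*A bipyramid.* Let $\mathcal Z\subset\mathbb R^3$ have apexes $v_\pm=(0,0,\pm1)$ and vertices $(p_i,0)$, where $p_1,p_2,p_3$ are equally spaced unit vectors. Log a small multiple of each edge direction, with bandit feedback. This feedback is local, but no window separates the apexes. The direction $(p_i,0)-v_+$ is positive on $K^\circ_{v_+}$ and also at $(\tfrac32p_i,1)\in K^\circ_{v_-}$. The edges at $v_-$ are symmetric. The horizontal edges vanish at $(0,0,\mp1)\in K^\circ_{v_\pm}$.

### 4.2. Population Comparison of Two Decisions

IERM assigns a score to each decision. We assign a score to each *pair* of decisions, using the following lemma.

**Lemma 2.** *There is a constant $A$, depending only on the polytope, the windows and $\lambda$, such that the following hold for all vertices $v\ne v'$.*

*(a) If the feedback is spanning, there are $g_u\in S_u$ with $\sum_ug_u=v-v'$.*

*(b) If it is local, these vectors can also be chosen so that $|g_u^\top f|\le A\,(r(v,f)+r(v',f))$ for all $f$ and $u$.*

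*(c) If it is separating, there are $g_u\in S_u$ such that, for all $f\in\mathbb R^d$ and all $e\in[\lambda,1]^k$,*
$$r(v,f)-A\,r(v',f)\ \le\ \sum_ue_u\,g_u^\top f\ \le\ A\,r(v,f)-r(v',f).\tag{1}$$

Part (c) is the main geometric step. It turns the qualitative condition of Definition 1 into a linear comparison of regrets that holds for all logging probabilities at once.

Choose the vectors so that exchanging $v$ and $v'$ changes their sign, and set them to zero when $v=v'$. We use three comparison scores $h(v,v';O)$.

1. (Doubly Robust) $h=(v-v')^\top\hat f(X)+g_U^\top(Y-\hat f(X))/\hat e_U(X)$, with $g$ from (a).
2. (Local Weighting) $h=g_U^\top Y/\hat e_U(X)$, with $g$ from (b).
3. (Nuisance-Free) $h=g_U^\top Y$, with $g$ from (c).

Each is observable because $g_U\in S_U$. The third is generally not an unbiased estimate of the cost difference.

### 4.3. The Sample Comparison Game

For a score $h$ that is antisymmetric in $(v,v')$, define
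$$T_n(\pi,\pi')=\frac1n\sum_{i=1}^nh(\pi(X_i),\pi'(X_i);O_i),\qquad T(\pi,\pi')=\mathbb E\,T_n(\pi,\pi').$$
The matrix $T_n$ is antisymmetric, so the corresponding zero-sum game has value zero. Linear programming therefore gives a distribution $\hat p$ on $\Pi$ with
$$\sum_\pi\hat p(\pi)\,T_n(\pi,\pi')\le0\quad\text{for all }\pi'\in\Pi.\tag{2}$$
The algorithm returns $\hat\pi\sim\hat p$. If $h=\theta(O)^\top(v-v')$ for a vector score $\theta$, this is IERM.

## 5. Theoretical Analysis

### 5.1. Preliminaries

With the convention $0^0=1$, write
$$q=\frac{\alpha}{2+2\alpha},\qquad\beta=\frac1{1-q}=\frac{2+2\alpha}{2+\alpha},\qquad\rho=\frac{\log N}n,$$
$$\bar\varepsilon=\min\{\varepsilon,\chi_f^\beta\},\qquad\psi(s)=\max\{s^\beta,\ \bar\varepsilon^{\,q}s\}.$$
We will see that the plug-in policy $\pi_{\hat f}$ has regret $O(\chi_f^\beta)$. Thus $O(\bar\varepsilon)$ bounds the misspecification after this policy is added to $\Pi$.

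Two distinct vertices satisfy $r(v,f)+r(v',f)\ge\Delta(f)$. Suppose two policies, possibly random but independent of $X$, have expected regrets summing to $\bar R$. By Markov's inequality,
$$\mathbb P(\pi(X)\ne\pi'(X))\le\inf_{t>0}\{(\gamma t)^\alpha+\bar R/t\}\le2(\gamma\bar R)^{2q}.\tag{3}$$

### 5.2. Main Theorem

**Theorem 1.** *Fix the polytope and the windows. There are $\lambda_0,\gamma_0>0$, depending only on them, such that the following holds for $\lambda\le\lambda_0$, $\gamma\ge\gamma_0$ and $\alpha\in[0,\infty)$. For all $n\ge1$, $N\ge2$ and $\varepsilon,\chi_f,\chi_e\in[0,1]$,*
$$\mathfrak M\ \asymp\ \min\big\{\chi_f^\beta,\ \ \psi(\sqrt\rho)+\Phi\big\},$$
*where $\Phi$ is determined by the class of the feedback:*

| Class | Nuisance term $\Phi$ |
|---|---|
| complete | $0$ |
| separating | $\min\{\chi_e\chi_f,\ \chi_e\sqrt{\bar\varepsilon},\ \bar\varepsilon\}$ |
| local | $\min\{\chi_e\chi_f,\ \chi_e\sqrt{\bar\varepsilon}+\chi_e^2\}$ |
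| spanning | $\min\{\chi_e\chi_f,\ \psi(\chi_e)\}$ |
| deficient | $1$ |

*The implied constants depend only on the polytope, the windows, $\lambda$, $\alpha$ and $\gamma$. The upper bounds hold for all $\lambda,\gamma>0$. The lower bounds hold even if $U$ and $Y$ are independent given $X$.*

The formula has three components.

1. *Plug-In Error.* The term $\chi_f^\beta$ is obtained by optimizing against $\hat f$ and ignoring the sample. Under deficient feedback, nothing better is possible in the worst case.

2. *Statistical Error.* The term $\psi(\sqrt\rho)$ combines the fast rate $\rho^{(1+\alpha)/(2+\alpha)}$ with an interaction between sampling error and misspecification. Both appear in the bound of Hu et al. (2024), and both are necessary.

3. *Nuisance Error.* When $\chi_e\asymp\chi_f$, the product $\chi_e\chi_f$ is optimal in the local and spanning classes. In the separating class, $\Phi$ vanishes as soon as any one of three objects is correct: the cost model, the logging model, or the policy class.

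For example, take $\alpha=1$, fixed $N$, a well-specified policy class, no cost model ($\chi_f=1$), and $\chi_e=n^{-1/4}$. The product bound is $n^{-1/4}$. The minimax rate is $n^{-1/3}$ in the spanning class, $n^{-1/2}$ in the local class, and $n^{-2/3}$ in the separating class. The last is the full-feedback rate.

**Remark 1 (Infinite Classes).** Suppose $\Pi$ has Natarajan dimension $\eta\ge1$. Keep one policy for each labeling of the first half of the contexts, and run the algorithm on the second half. Natarajan's lemma leaves at most $(n|\mathcal Z^\angle|^2)^\eta$ policies. By the $\epsilon$-net theorem, with probability $1-1/n$, one of them differs from $\tilde\pi^*$ on mass $O(\eta\log(n|\mathcal Z^\angle|)/n)$. The upper bounds therefore hold with $\log N$ replaced by $\eta\log(n|\mathcal Z^\angle|)$. The classes in our lower bounds have Natarajan dimension $\lfloor\log_2N\rfloor$.

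#### 5.2.1. Byproduct: Learning under Hidden Confounding

The nuisance-free algorithm reads the context only through the policies in $\Pi$. Part of the context may therefore be missing. Let $W$ be an unobserved variable, and define
$$\mathrm{Reg}_W(\pi)=V(\pi)-\mathbb E\min_{z\in\mathcal Z}\mathbb E[Y\mid X,W]^\top z.$$

**Corollary 1.** *Suppose Assumptions 1 and 2 hold with $(X,W)$ in place of $X$. If the feedback is separating, the nuisance-free algorithm satisfies*
$$\mathbb E\,\mathrm{Reg}_W(\hat\pi)\le C\Big(\min_{\pi\in\Pi}\mathrm{Reg}_W(\pi)+\rho^{\frac{1+\alpha}{2+\alpha}}\Big),$$
*with $C$ depending on the same quantities as the constants in Theorem 1.*

*If the feedback is not separating, then for $\lambda\le\lambda_0$ and $\gamma\ge\gamma_0$ there are two such distributions with the same law of $O$. Under each, a single decision is uniquely optimal for all $(X,W)$, and the two decisions differ.*

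With $W$ constant, the first statement is a fast-rate regret bound with no nuisance term. In general, it says that a confounder may affect both the costs and the logged decisions. It causes lasting harm only to the extent that knowing it would improve the decision.

### 5.3. Proof of Main Theorem

#### Upper bounds

**Lemma 3.** *Let $h$ be antisymmetric with $|h|\le H$, let $|\Pi|\le N$, and let $\hat\pi\sim\hat p$ as in (2). Put $\bar R=\mathbb E\,\mathrm{Reg}(\hat\pi)+\mathrm{Reg}(\tilde\pi^*)$. Under Assumption 2,*
$$\mathbb E\,T(\hat\pi,\tilde\pi^*)\le3H\sqrt\rho\,(\gamma\bar R)^q+4H\rho .$$

We also use an elementary implication. For nonnegative numbers and $q_1,q_2\in[0,\frac12]$,
$$x\le\sum_{i=1}^2a_i(x+2y)^{q_i}+b\quad\Longrightarrow\quad x\lesssim\sum_{i=1}^2\big(a_i^{1/(1-q_i)}+a_iy^{q_i}\big)+b.\tag{4}$$
To see this, split each power by subadditivity and compare $x$ with the largest of the five resulting terms.

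*The plug-in policy.* We have
$$r(\pi_{\hat f},f^*)\le\operatorname{diam}(\mathcal Z)\,\|\hat f-f^*\|\,\mathbb I\{\pi_{\hat f}\ne\pi_{f^*}\}.$$
Cauchy–Schwarz and (3) give $\mathrm{Reg}(\pi_{\hat f})\lesssim\chi_f\,\mathrm{Reg}(\pi_{\hat f})^q$, so $\mathrm{Reg}(\pi_{\hat f})\lesssim\chi_f^\beta$. This settles the deficient class and the case $\rho>1$.

Now assume $\rho\le1$, so that $\rho\le\psi(\sqrt\rho)$. Add $\pi_{\hat f}$ to $\Pi$. This at most doubles $\rho$, can only improve the benchmark, and ensures $\mathrm{Reg}(\tilde\pi^*)\lesssim\bar\varepsilon$. Let $x=\mathbb E\,V(\hat\pi)-V(\tilde\pi^*)$, which we may assume is positive. Then $\bar R=x+2\,\mathrm{Reg}(\tilde\pi^*)$.

*Complete feedback.* The score $(v-v')^\top Y$ is observable and unbiased. Lemma 3 and (4) give $x\lesssim\psi(\sqrt\rho)$.

*Spanning feedback.* The doubly robust score satisfies
$$\mathbb E[h\mid X]=(v-v')^\top f^*+\sum_u\Big(\frac{e_u^*}{\hat e_u}-1\Big)g_u^\top(f^*-\hat f).\tag{5}$$
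The last sum is $O(\|e^*-\hat e\|\,\|f^*-\hat f\|\,\mathbb I\{v\ne v'\})$. By Cauchy–Schwarz and (3), its expected absolute value at $(\hat\pi,\tilde\pi^*)$ is both $O(\chi_e\chi_f)$ and $O(\chi_e\bar R^q)$. Lemma 3 and (4) give
$$x\lesssim\psi(\sqrt\rho)+\min\{\chi_e\chi_f,\psi(\chi_e)\}.$$

*Local feedback.* The local weighting score satisfies (5) with $\hat f=0$. By Lemma 2(b), its bias is $O\big(\|e^*-\hat e\|(r(v,f^*)+r(v',f^*))\big)$. Since $r$ is bounded, the expected bias is $O(\chi_e\sqrt{\bar R})$. Hence
$$x\lesssim\psi(\sqrt\rho)+\chi_e^2+\chi_e\sqrt{\bar\varepsilon}.$$

*Separating feedback.* The nuisance-free score has conditional mean $\sum_ue_u^*g_u^\top f^*$. By (1), $T(\pi,\tilde\pi^*)\ge\mathrm{Reg}(\pi)-A\,\mathrm{Reg}(\tilde\pi^*)$. Lemma 3, (4) and Young's inequality $y^q\sqrt\rho\le y+\rho^{\beta/2}$ give
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\lesssim\mathrm{Reg}(\tilde\pi^*)+\rho^{\beta/2}.\tag{6}$$
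This argument applies to any class, whether or not $\pi_{\hat f}$ has been added.

By Lemma 1, each class may also use the scores of the later classes. Choose the procedure with the smallest bound. This gives the table, because $\min\{\bar\varepsilon,\chi_e^2+\chi_e\sqrt{\bar\varepsilon}\}\le2\min\{\bar\varepsilon,\chi_e\sqrt{\bar\varepsilon}\}$.

#### Lower bounds

We first choose noise for which matching first moments makes the observed distributions identical.

**Lemma 4.** *There are $r_0\in(0,1]$ and densities $p_f$ on the unit ball, indexed by $\|f\|\le r_0$, with the following properties. The mean of $p_f$ is $f$. The law of $P_uY$ under $p_f$ is an affine function of $P_uf$. Finally, $\mathrm{KL}(p_f\|p_{f'})\lesssim\|f-f'\|^2$.*

A *type* is a pair $(e,f)$, where $e$ is a probability vector with entries at least $\lambda$ and $\|f\|\le r_0$. At a context of this type, $U\sim e$ and $Y\sim p_f$ are independent. If the type is random with law $\mu$, Lemma 4 shows that the law $Q_\mu$ of $(U,P_UY)$ is determined by
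$$\mathbb E_\mu[e_u]\quad\text{and}\quad\mathbb E_\mu[e_uP_uf],\qquad u\in[k].\tag{7}$$

**Lemma 5.** *Let $c>0$ be at most the gap $\Delta(f)$ of some $\|f\|\le r_0$, and let $\gamma\ge1/c$. Fix vertices $v_+\ne v_-$, a reference type $(e^0,f^0)$, and numbers $m,\delta,\bar\delta\in(0,1]$ with $m\le\delta^\alpha$. Suppose that finitely supported laws $\mu_\sigma$ on types, for $\sigma=\pm1$, satisfy the following.*

1. *Every type in the support of $\mu_\sigma$ has*
$$\Delta(f)\ge c\delta,\qquad m\|f-f^0\|^2\le\chi_f^2,\qquad m\|e-e^0\|^2\le\chi_e^2,\qquad m\,r(v_\sigma,f)\le\varepsilon.$$
2. *The mean $\mathbb E_{\mu_\sigma}f$ has optimum $v_\sigma$ and gap at least $c\bar\delta$.*
3. *$m\,\mathrm{KL}(Q_{\mu_+}\|Q_{\mu_-})\le\rho/4$.*

*Then $\mathfrak M\ge c\,m\bar\delta/4$.*

We apply this lemma five times. Each time, we prove $\mathfrak M\gtrsim R$ for a target $R$, which we may assume is positive. The constant $c$ is small and depends only on the polytope and the windows. We set $\gamma_0=1/c$ and take $\lambda_0\le1/(3k)$.

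For an edge $[v_+,v_-]$, write $t=v_--v_+$. Fix $f^0$ with $\|f^0\|\le r_0/2$ whose optimal vertices are exactly $v_\pm$. For $f$ close to $f^0$, the two best vertices are still $v_\pm$. In that case $\Delta(f)=|t^\top f|$, and $v_\sigma$ is optimal when $\sigma t^\top f>0$.

**Step I: Any feedback.** For a target $R\le\chi_f^\beta$, set
$$M=\max\{R,\bar\varepsilon\},\qquad m=M^{2q},\qquad\delta=M/m,\qquad\bar\delta=R/m.$$
Then $m=\delta^\alpha$, $\bar\delta\le\delta\le1$, and $m\delta^2=M^{2/\beta}\le\chi_f^2$. The definition of $\psi$ also gives
$$R\le\psi(s)\quad\Longrightarrow\quad R\le sM^q=s\sqrt m.\tag{8}$$
Take any edge and a vector $w$ with $t^\top w=1$. Under $\mu_\sigma$, let $\omega$ be a random sign with mean $\sigma R/M$. Let $e=e^0$ be uniform, and put
$$f=f^0+c\,\omega\delta w.$$
If $M=R$, then $\omega=\sigma$ and $r(v_\sigma,f)=0$. Otherwise $m\,r(v_\sigma,f)\le m\delta=\bar\varepsilon$. Thus conditions 1 and 2 hold.

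Choose $R=\min\{\chi_f^\beta,\psi(\sqrt\rho)\}$. By (8), $m\bar\delta^2\le\rho$. The two mean cost vectors differ by $2c\bar\delta w$, so Lemma 4 gives condition 3 for small $c$.

**Step II: Feedback that is not spanning.** Choose an edge with $t\notin S_1+\dots+S_k$. In Step I, take $w$ orthogonal to all the windows. Then $Q_{\mu_+}=Q_{\mu_-}$, so we may use $R=\chi_f^\beta$.

**Step III: Feedback that is not local.** Let $R=\min\{\chi_f^\beta,\chi_e\chi_f,\psi(\chi_e)\}$, and define $m,\delta,\bar\delta,\omega,e^0$ as in Step I. Choose an edge whose direction lies in no window. For each $u$, pick $w_u\perp S_u$ with $t^\top w_u=1$, and let $w$ be the average of the $w_u$.

Put $s=\min\{1,\chi_f/\sqrt m\}$ and $b=\bar\delta/s$. Step I and (8) give
$$\bar\delta\le\min\Big\{1,\frac{\chi_f}{\sqrt m},\frac{\chi_e}{\sqrt m},\frac{\chi_e\chi_f}m\Big\}=s\cdot\min\Big\{1,\frac{\chi_e}{\sqrt m}\Big\}.$$
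Hence $b\le1$ and $mb^2\le\chi_e^2$. Draw a uniform $\tau\in[k]$ and a uniform sign $\xi$, independently of each other and of $\omega$. Set
$$e_u=\frac1k-\frac{\sigma\xi b}{2k}\Big(\mathbb I\{u=\tau\}-\frac1k\Big),\qquad f=f^0+c\,\omega\delta w+2ck\,\xi s\,(w-w_\tau).$$
The last term has mean zero and is orthogonal to $t$. Also $\|e-e^0\|\le b$ and $ms^2\le\chi_f^2$. Conditions 1 and 2 therefore hold as before. Finally, $\mathbb Ee_u=1/k$ and
$$\mathbb E[e_uf]=\frac{f^0+c\sigma\bar\delta w}k-\frac{c\sigma\bar\delta(w-w_u)}k=\frac{f^0+c\sigma\bar\delta w_u}k.$$
Since $P_uw_u=0$, the moments (7) do not depend on $\sigma$. This gives condition 3.

**Step IV: Feedback that is not separating.** For any $R\le\min\{\chi_f^\beta,\chi_e\chi_f,\chi_e^2\}$, set $m=\min\{\chi_e^2,R^{2q}\}$ and $\delta=R/m$. Then
$$\delta\le1,\qquad m\le\delta^\alpha,\qquad m\le\chi_e^2,\qquad m\delta^2=\max\{R^2/\chi_e^2,\ R^{2/\beta}\}\le\chi_f^2.\tag{9}$$
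Because separation fails, there are vertices $v_+\ne v_-$ and vectors $f_u^\sigma\in K^\circ_{v_\sigma}$ with $P_uf_u^+=P_uf_u^-$ for every $u$. Rescale them by a common factor so that their norms are at most $r_0/2$. Let $\bar f^\sigma$ be their average over $u$. For a small constant $\eta>0$, the vectors
$$\tilde f_u^\sigma=\frac{f_u^\sigma-\eta\bar f^\sigma}{1-\eta}$$
still lie in $K^\circ_{v_\sigma}$ and have norm at most $r_0$. Take $\lambda_0\le\eta/k$.

Draw a uniform $\tau\in[k]$ and set
$$e_u=(1-\eta)\,\mathbb I\{u=\tau\}+\eta/k,\qquad f=\delta\tilde f_\tau^\sigma.$$
Use the reference type with uniform propensities and zero cost vector. By (9), conditions 1 and 2 hold with $\bar\delta=\delta$. Moreover, $\mathbb Ee_u=1/k$ and $\mathbb E[e_uf]=\delta f_u^\sigma/k$, so the moments (7) agree.

**Step V: Feedback that is not complete.** Let $a=\min\{\chi_f,\sqrt{\bar\varepsilon}\}$ and $R=\min\{\bar\varepsilon,\chi_ea\}$. If $\chi_e\le a$, take $(m,\delta,b)=(a^2,1,\chi_e/a)$. Otherwise $R$ satisfies the hypothesis of Step IV, and we take $m$ and $\delta$ from that step, with $b=1$. In both cases,
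$$m\le\delta^\alpha,\qquad m\delta\le\bar\varepsilon,\qquad m\delta^2\le\chi_f^2,\qquad mb^2\le\chi_e^2,\qquad m\delta b\ge R.$$
After relabeling the windows, some edge has $t\notin S_1$. Pick $w\perp S_1$ with $t^\top w=1$. Let $\omega$ be a random sign with mean $\sigma b/2$, and set
$$f=f^0+c\,\omega\delta w,\qquad e_u=\frac1{2k(1+\sigma\omega b/2)}\quad(u\ne1).$$
Assign the remaining probability to $e_1$, and let $e^0$ be the value of $e$ at $b=0$. Then $\|e-e^0\|\le b$, and conditions 1 and 2 hold with $\bar\delta=\delta b/2$. For $u\ne1$, we have $\mathbb Ee_u=1/(2k)$ and $\mathbb E[e_u\omega]=0$. For $u=1$, we have $P_1f=P_1f^0$. The moments (7) again agree.

**Combining the steps.** Step I gives the statistical term in every class. The nuisance term comes from Step II in the deficient class, Step III in the spanning class, and Step V in the separating class. In the local class, use Step IV if $\chi_e\ge\sqrt{\bar\varepsilon}$ and Step V otherwise. This proves Theorem 1. ∎

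**Proof of Corollary 1.** Apply (6) to the original class $\Pi$, with context $(X,W)$. The algorithm never reads $W$, and the bound is trivial when $\rho>1$. For the converse, take $X$ constant and use the types of Step IV with $\delta=1$ and $W=\tau$. ∎

## 6. Extension: Matroids and Large Decision Sets

Suppose the vertices are the indicator vectors of a family $\mathcal B$ of $\ell$-element subsets of $[d]$. We identify each set with its indicator and use two classical facts.

- If $B\ne B'$ are bases of a matroid, there are $a\in B\setminus B'$ and $b\in B'\setminus B$ such that both $B-a+b$ and $B'-b+a$ are bases (Brualdi 1969). We call $(a,b)$ a *symmetric exchange*.
- The family $\mathcal B$ consists of the bases of a matroid if and only if every edge direction of its polytope has the form $\mathbf 1_a-\mathbf 1_b$ (Gelfand et al. 1987).

**Proposition 1.** *For a matroid, any local feedback is separating. If the windows are all the pairs of coordinates, the feedback is separating if and only if $\mathcal B$ consists of the bases of a matroid.*

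*Proof.* Let $(a,b)$ be a symmetric exchange for $B$ and $B'$. Then $f_a<f_b$ on $K_B^\circ$ and $f_a>f_b$ on $K_{B'}^\circ$. Sets that differ by one swap are adjacent, so $\mathbf 1_a-\mathbf 1_b$ is an edge direction. Any window containing it separates $B$ from $B'$.

Conversely, if the pairs are separating, they are local by Lemma 1. Every edge direction then has at most two nonzero coordinates. Since all sets have the same size, it has the form $\mathbf 1_a-\mathbf 1_b$. ∎

In particular, semi-bandit feedback is separating for any matroid without parallel elements, provided that each independent pair appears in some logged basis.

The constants in Theorem 1 depend on the polytope, and Assumption 1 requires overlap for every logged decision. For common matroids, overlap for pairs of items is enough, and the constants are explicit. Let $U$ now denote the set of observed items, and write $e^*_{ab}(X)=\mathbb P(a,b\in U\mid X)$.

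**Theorem 2.** *Suppose that ignorability and Assumption 2 hold, and that $e^*_{ab}\ge\lambda$ whenever $\mathbf 1_a-\mathbf 1_b$ is an edge direction. Let $\varepsilon=\mathrm{Reg}(\tilde\pi^*)$. In each case below, there is a comparison score for which*
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le\Lambda\varepsilon+C\big(\zeta^\beta+\zeta(\Lambda\varepsilon)^q+H\rho\big),\qquad\zeta=H\gamma^q\sqrt\rho,$$
*where $C$ is a universal constant.*

*(a) For slates, let $\hat e_{ab}(x)=\hat e_{ba}(x)\ge\lambda$ be known weights with $1\le e^*_{ab}/\hat e_{ab}\le\Lambda$, and take $H=\sqrt{2\ell}/\lambda$. The constant weights $\hat e_{ab}=\lambda$ always qualify, with $\Lambda=1/\lambda$.*

*(b) For a matroid representable over $\mathbb R$, such as the spanning trees of a graph, take $\Lambda=1+4\ell^2/\lambda$ and $H=3\ell^2/\lambda$. No nuisance estimate is used.*

In part (a), the error of the logging model multiplies the misspecification error. The algorithm therefore reaches the best-in-class value if either the logging model or the policy class is correct, without knowing which.

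The pairwise form of the algorithm is needed. No fixed score for individual decisions, linear or not, is nuisance-free on slates.

**Proposition 2.** *Consider slates with $2\le\ell<d$, semi-bandit feedback from all $k=\binom d\ell$ slates, and $\lambda<1/k$. For every bounded measurable score $s(v,U,P_UY)$, there is a distribution without contexts that satisfies Assumption 1 and has a unique optimal slate, but for which that slate is not the unique minimizer of $\mathbb E\,s(v,U,P_UY)$.*

## 7. Conclusions

The effect of nuisance error on offline CLO is determined by how the observation windows sit relative to the decision polytope. Shortest-path problems need an accurate cost model or logging model. For separating problems, including slates and spanning trees with pair coverage, a good policy class can replace both.

These results are statistical. Our algorithm enumerates the policy class, and we do not provide a tractable surrogate for it. The learner in Theorem 1 also uses the error levels to choose among several procedures, although the nuisance-free algorithm needs only $\lambda$. Efficient implementation, adaptation to unknown error levels, and sharp dependence on the dimension remain open.

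# Electronic Companion

## EC.1. Section 4 Omitted Proofs

**Proof of Lemma 1.** Every difference $v-v'$ is a sum of edge directions. Under complete feedback, it therefore lies in every window. It has opposite signs on $K_v^\circ$ and $K_{v'}^\circ$, so the feedback is separating.

Next, suppose that the direction $t=v_--v_+$ of some edge lies in no window. Pick $f^0$ whose optimal vertices are exactly $v_\pm$, and pick $w_u\perp S_u$ with $t^\top w_u=1$. For small $\eta>0$, the vectors $f^0\pm\eta w_u$ lie in $K^\circ_{v_\pm}$ and have the same projection onto $S_u$. Thus the feedback is not separating. The last implication is immediate. ∎

**Proof of Lemma 2.** There are finitely many pairs of vertices, so it suffices to find $A$ for one pair. Part (a) holds because $v-v'$ is a sum of edge directions.

For (b), let $G$ be the face of $\mathcal Z$ that contains $z=(v+v')/2$ in its relative interior. Both $v$ and $v'$ belong to $G$. Join them by a path along edges of $G$, and assign each edge to a window containing its direction. Summing by window gives vectors $g_u\in S_u$ that are parallel to $G$ and add up to $v-v'$. For some $\eta>0$, all the points $z\pm\eta g_u$ lie in $G$. Therefore
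$$\eta\,|g_u^\top f|\le f^\top z-\min_{z'\in\mathcal Z}f^\top z'=\tfrac12\big(r(v,f)+r(v',f)\big).$$

We prove (c) in three steps. Write $\operatorname{ri}$ for relative interior, and put $g_e=\sum_ue_ug_u$.

*Step I: Faces that no window separates.* Let $F$ and $F'$ be faces of $K_v$ and $K_{v'}$ such that
$$P_u(\operatorname{ri}F)\cap P_u(\operatorname{ri}F')\ne\emptyset\quad\text{for every }u.\tag{EC.1}$$
We claim that $v-v'$ is orthogonal to $F\cup F'$.

For each vertex $z$, the linear function $f\mapsto(z-v)^\top f$ is nonnegative on $F$. It is therefore either zero on $F$ or positive on $\operatorname{ri}F$. Thus all points of $\operatorname{ri}F$ have the same set $G$ of optimal vertices. Define $G'$ from $F'$ in the same way.

Take $z\in G$, and choose $y\in K_z^\circ$ that takes distinct values on the vertices. Let $z'$ minimize $y^\top z'$ over $G'$. For each $u$, choose $f_u\in\operatorname{ri}F$ and $f_u'\in\operatorname{ri}F'$ with $P_uf_u=P_uf_u'$. For small $\eta>0$,
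$$f_u+\eta y\in K_z^\circ,\qquad f_u'+\eta y\in K_{z'}^\circ,$$
and these two vectors have the same projection onto $S_u$. This holds for every $u$, so separation forces $z=z'$. Hence $G\subseteq G'$, and by symmetry $G=G'$. Since $v\in G$ and $v'\in G'$, the claim follows.

*Step II: Reduction to such faces.* We use facial reduction, in the manner of Borwein and Wolkowicz (1981). We maintain faces $F,F'$ and vectors $g_u\in S_u$ with two properties:

- every $g_u$ is orthogonal to $F\cup F'$;
- for every $e\in[\lambda,1]^k$, we have $g_e^\top f<0$ on $K_v\setminus F$ and $g_e^\top f>0$ on $K_{v'}\setminus F'$.

Start from $F=K_v$, $F'=K_{v'}$ and $g=0$. Suppose that (EC.1) fails at $u$. Linear maps commute with relative interiors, and convex sets with disjoint relative interiors can be properly separated (Rockafellar 1970, Theorems 6.6 and 11.3). Apply this to the cones $P_uF$ and $P_uF'$. We obtain $a\in S_u$ that is nonpositive on $F$, nonnegative on $F'$, and not identically zero on $F\cup F'$.

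Multiply all the current vectors by a large constant, and then add $a$ to $g_u$. Replace $F$ and $F'$ by their intersections with $a^\perp$. The first property is preserved.

For the second, fix a finite generating set of $K_v$. At generators outside the old face, the old function $g_e^\top f$ is negative uniformly in $e$, by compactness. A large multiplier keeps it negative. At generators in the old face, the new value is $e_ua^\top f$, which is negative unless the generator lies in the new face. Every point outside the new face puts positive weight on some generator outside it, so the property holds on $K_v$. The argument for $K_{v'}$ is the same.

Each update lowers $\dim F+\dim F'$. The process therefore stops at faces satisfying (EC.1).

*Step III: The inequality.* By Step I, both $g_e$ and $v-v'$ are now orthogonal to $F\cup F'$. Rescale $g$ so that, for all $e$, the vector $g_e-(v-v')$ is nonnegative on the generators of $K_{v'}$ and nonpositive on those of $K_v$. These signs then hold on the whole cones.

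Hoffman's (1952) bound says that the distance to a fixed nonempty polyhedron is at most a constant times the largest constraint violation. The constraints defining $K_{v'}$ are $(v'-z)^\top f\le0$ for $z\in\mathcal Z^\angle$, and their largest violation is $r(v',f)$. Since $g_e$ is bounded uniformly in $e$, there is a constant $C$ such that
$$-C\,r(v',f)\le(g_e-(v-v'))^\top f\le C\,r(v,f)\quad\text{for all }f.$$
Substituting $(v-v')^\top f=r(v,f)-r(v',f)$ gives (1) with $A=1+C$. ∎

## EC.2. Section 5 Omitted Proofs

**Proof of Lemma 3.** Let $D(\pi)=\mathbb P(\pi(X)\ne\tilde\pi^*(X))$. The score vanishes when its two decisions agree, so its second moment at $(\pi,\tilde\pi^*)$ is at most $H^2D(\pi)$. Fix $0<t\le1/(2H)$. The inequality $\exp(y)\le1+y+y^2$ for $y\le1$ gives
$$\mathbb E\exp\big(nt\,[(T-T_n)(\pi,\tilde\pi^*)-tH^2D(\pi)]\big)\le1 .$$
Sum over $\pi$ and apply Jensen's inequality. The expected maximum of the bracket is then at most $\rho/t$. Averaging under $\hat p$ and using (2), we obtain
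$$\mathbb E\,T(\hat\pi,\tilde\pi^*)\le tH^2D+\rho/t,\qquad D=\mathbb E\,D(\hat\pi).$$
The choice $t=H^{-1}\min\{\frac12,\sqrt{\rho/D}\}$ bounds this by $2H\sqrt{D\rho}+4H\rho$. Now apply (3). ∎

**Proof of Lemma 4.** Let $p_0$ be the uniform density on the unit ball. Let $\kappa$ be a smooth probability density with compact support inside the ball, and define
$$p_f=p_0-f^\top\nabla\kappa .$$
This function integrates to one. For small $r_0$, it is at least $p_0/2$ whenever $\|f\|\le r_0$. Integration by parts shows that its mean is $f$. It also shows that, for smooth $\varphi$,
$$\int\varphi(P_uy)\,(p_f-p_0)(y)\,dy=(P_uf)^\top\int(\nabla\varphi)(P_uy)\,\kappa(y)\,dy .$$
This proves the second property. Finally, $\mathrm{KL}(p_f\|p_{f'})\le\int(p_f-p_{f'})^2/p_{f'}\lesssim\|f-f'\|^2$. ∎

**Proof of Lemma 5.** Let $X$ be uniform on $[0,1)$. On $[m,1)$, use one fixed type with gap at least $c$, and let the nuisance estimates be exact. On $[0,m)$, let the estimates equal the reference type.

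Divide $[0,m)$ into $J=\lfloor\log_2N\rfloor\ge\frac12\log N$ equal blocks. For $\sigma\in\{\pm1\}^J$, let $\pi_\sigma$ choose $v_{\sigma_j}$ on block $j$ and the optimal vertex on $[m,1)$. These policies form $\Pi$.

We now define a prior. Draw $\sigma$ uniformly. Divide each block into $L$ equal cells, and assign to the cells of block $j$ independent types drawn from $\mu_{\sigma_j}$. By condition 1, every resulting distribution satisfies the nuisance and misspecification constraints. Its gap is at least $c\delta$ on a set of mass $m\le\delta^\alpha$, and at least $c$ elsewhere. Hence $\mathbb P(\Delta(f^*(X))\le t)\le(t/c)^\alpha$, and the distribution belongs to $\mathcal P$.

Let $L\to\infty$. With probability tending to one, no two of the $n$ sample contexts and an independent test context share a cell. On that event, their types are independent given $\sigma$ and the contexts. Costs are bounded, so we may compute the limiting prior expectation of $V(\hat\pi)-V(\pi_\sigma)$ as if every context received a fresh type. By condition 2, this expectation is at least
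$$\frac{c\,m\bar\delta}J\sum_{j=1}^J\mathbb P\big(\hat\pi(X)\ne v_{\sigma_j}\ \big|\ X\in\text{block }j\big).$$
In this limiting experiment, the observations in block $j$ have law $Q_{\mu_{\sigma_j}}$. Fix the other signs. By condition 3, the divergence between the sample laws for $\sigma_j=+1$ and $\sigma_j=-1$ is at most $n\rho/(4J)\le\frac12$. Pinsker's inequality bounds their total variation distance by $\frac12$, so each probability in the sum is at least $\frac14$. Since $V(\tilde\pi^*)\le V(\pi_\sigma)$, the lemma follows. ∎

## EC.3. Section 6 Omitted Proofs

**Proof of Theorem 2.** It suffices to construct an antisymmetric score with $|h|\le H$ and
$$\mathbb E[h(B,B';O)\mid X]\ge r(B,f)-\Lambda\,r(B',f),\qquad f=f^*(X).\tag{EC.2}$$
Indeed, put $x=\mathbb E\,\mathrm{Reg}(\hat\pi)-\Lambda\varepsilon$, which we may assume is positive. Lemma 3 gives $x\le3\zeta(x+2\Lambda\varepsilon)^q+4H\rho$, and (4) finishes the proof.

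Set $h(B,B;O)=0$. For $B\ne B'$, the indices $a$ and $b$ below range over $B\setminus B'$ and $B'\setminus B$, respectively.

*(a)* Let $j=|B\setminus B'|$ and define
$$h=\frac1j\sum_{a,b}\frac{\mathbb I\{a,b\in U\}}{\hat e_{ab}(X)}(Y_a-Y_b).$$
Then $|h|\le\lambda^{-1}\sum_{i\in B\triangle B'}|Y_i|\le H$. The conditional mean is at least
$$r(B,f)-r(B',f)-(\Lambda-1)\cdot\frac1j\sum_{a,b}(f_b-f_a)_+ .$$
The quantity $\frac1j\sum_{a,b}(f_b-f_a)_+$ is the average of $\sum_a(f_{\phi(a)}-f_a)_+$ over bijections $\phi:B\setminus B'\to B'\setminus B$. For each $\phi$, performing all the improving swaps in $B'$ gives a feasible slate. Each such sum is therefore at most $r(B',f)$, which proves (EC.2).

*(b)* Represent the items by real vectors, and work modulo the span of $B\cap B'$. Let $M$ be the invertible matrix that expresses the vectors of $B\setminus B'$ in the basis $B'\setminus B$. Then $B'-b+a$ is a basis exactly when $M_{ba}\ne0$, and $B-a+b$ is a basis exactly when $(M^{-1})_{ab}\ne0$.

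Consider the relative gain array $\Gamma_{ab}=M_{ba}(M^{-1})_{ab}$ (Bristol 1966). Its support is the bipartite graph of symmetric exchanges, and all its row and column sums equal one. Summing $\Gamma$ over a connected component shows that the component has equally many vertices on each side.

Choose a spanning forest $E$ of this graph, using the same forest for $(B,B')$ and $(B',B)$. It has at most $2\ell$ edges. Match the two sides within each component, and bound each matched cost difference along its path in the forest. This gives
$$r(B,f)-r(B',f)\le\ell\sum_{(a,b)\in E}|f_a-f_b|.$$
Define
$$h=\frac\ell\lambda\sum_{(a,b)\in E}\mathbb I\{a,b\in U\}(Y_a-Y_b),$$
so that $|h|\le H$. For $w\in[1,1/\lambda]$ and any real $y$, we have $wy\ge|y|-\frac2\lambda(-y)_+$. Also $(f_b-f_a)_+\le r(B',f)$ for $(a,b)\in E$, because $B'-b+a$ is a basis. Applying these facts with $w=e^*_{ab}/\lambda$ and $y=f_a-f_b$ gives (EC.2) with $\Lambda=1+4\ell^2/\lambda$. ∎

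**Proof of Proposition 2.** Suppose that the optimal slate is the unique minimizer for every type $(e,f)$ with a unique optimum. By Lemma 4, the expected score has the form $\sum_ue_uL_u(v,f)$, where $L_u(v,\cdot)$ is an affine function of $P_uf$.

Let $v$ and $v'$ differ by one swap. By continuity, their expected scores agree at all small $f$ for which exactly these two slates are optimal. Such $f$ form a nonempty relatively open subset of $(v-v')^\perp$. The admissible vectors $e$ span $\mathbb R^k$, so for every $u$ there is a number $c_u(v,v')$ with
$$L_u(v,f)-L_u(v',f)=c_u(v,v')\,(v-v')^\top f.$$
Around a triangle of pairwise adjacent slates, these differences sum to zero. The three coefficients must then be equal, as in Shephard (1963).

Fix $u$ and an item $j$ outside the logged slate $u$. If $v$ and $v'$ differ at $j$, then $c_u(v,v')=0$, because $L_u$ does not depend on $f_j$. Otherwise write $v=I+a$ and $v'=I+b$. Let $v''=I+j$ if $j\notin I$, and $v''=I-j+a+b$ if $j\in I$. This slate is adjacent to both $v$ and $v'$ and differs from them at $j$. The triangle again gives $c_u(v,v')=0$.

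Thus all slates have the same expected score, which contradicts uniqueness. ∎
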